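# Full Abstraction for Higher-Order Approximation Fixpoint Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Approximation Fixpoint Theory interprets predicates as arbitrary precision-monotone functions on approximate objects. We determine when programs can observe all the distinctions that these spaces draw, for the well-founded semantics of higher-order logic programs over the natural numbers. If predicate variables local to a rule body range over exact objects, as proposed by Pollaci et al., the semantics is fully abstract at every type, already for finite contexts. If they range over all approximate objects, as in the earlier semantics of Charalambidis et al., it is not: for contexts that may contain an infinite database, full abstraction holds up to order three and fails at order four. For programs without such variables, it fails for finite contexts and holds at every type for contexts with a database. For this last class we also prove a Löwenheim–Skolem theorem, and we show that the three-valued and four-valued hierarchies agree, that program equivalence is $\Pi^1_2$-complete, and that exactness is an observable property.

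**Keywords:** approximation fixpoint theory, higher-order logic programming, well-founded semantics, full abstraction.

## 1 Introduction

Approximation Fixpoint Theory (AFT) (Denecker et al. 2000) derives the semantics of a non-monotonic formalism from a precision-monotone operator on approximate objects. A higher-order definition may pass one predicate to another while both are still under construction, so approximate objects must accept approximate arguments. Charalambidis et al. (2018) achieved this for logic programs by interpreting each function type as a space of precision-monotone functions.

Pollaci et al. (2024) asked which spaces and which functions should be used in general. They exhibited two Cartesian closed categories, which yield a three-valued and a four-valued hierarchy, and they defined *exact* elements at every type. They also changed the approximator, so that predicate variables occurring only in a rule body range over exact elements.

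These hierarchies are much finer than the classical one. Consider two definitions of a predicate $h\colon o\to o$. The first consists of the rules $h\,X\leftarrow X$ and $h\,X\leftarrow{\sim}X$, and the second of the fact $h\,X$. Both are exact and represent the constant function *true*, but their denotations differ. Here the difference is justified: after adding $g\leftarrow h\,g$, the atom $g$ is undefined in the first case and true in the second.

Is *every* such difference justified? This is the problem of *full abstraction* (Milner 1977; Plotkin 1977). It decides whether the hierarchy records precisely what matters about a reusable definition, such as a template in the sense of Dasseville et al. (2015). The classical method combines continuity with definability of the finite elements, and it is unavailable over an infinite domain. Negated existential quantifiers are discontinuous, and a space of order $k$ can have $\beth_k$ elements.

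We solve the problem over the domain $\mathbb N$. The table shows when the well-founded semantics is fully abstract.

| Local predicate variables | Finite contexts | Contexts with a database |
|---|---|---|
| range over exact elements | yes, at all types | yes, at all types |
| range over all elements | no | up to order 3, not at order 4 |
| are absent | no | yes, at all types |

Thus the change that Pollaci et al. made to correct the value of certain programs also makes the semantics fully abstract.

Full abstraction for first-order logic programs goes back to Gaifman and Shapiro (1989). At higher orders, Charalambidis et al. (2025) determine the expressive power over finite databases of the semantics of Bogaerts et al. (2024), whose predicates take two-valued arguments. Charalambidis et al. (2026) study strong equivalence under an equilibrium semantics. We know of no earlier full abstraction theorem for the hierarchies considered here. Technically closest are the comparisons of small and full type hierarchies by Friedman (1975), Brown and Smolka (2009), and Ong and Wagner (2019), none of which involves recursion through negation. Tsukada (2020) studies the analytical complexity of closed formulas of higher-order fixpoint logic, which correspond to our ground atoms.

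Our results are the following.

1. We establish all entries of the table (Theorem 3).
2. For programs without local predicate variables, we prove that the two hierarchies of Pollaci et al. agree on three-valued arguments (Theorem 1). We also prove a Löwenheim–Skolem theorem for these programs (Theorem 2). Their equivalence problem is consequently $\Pi^1_2$-complete, and no harder at any order than at order two.
3. For these programs, and for programs with exact quantification, we show that exactness means two-valuedness in all non-recursive contexts with a database (Theorem 4). Distinct denotations, used as built-in predicates, are also separated by exact stable models (Corollary 1).

Section 2 fixes the setting. Section 3 develops a method for moving well-founded constructions between hierarchies, which Sections 4 and 5 apply to obtain Theorems 1 and 2. Section 6 treats full abstraction, Section 7 treats exactness and stable models, and Section 8 concludes.

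## 2 Preliminaries

In this section, we recall the spaces and the language of Pollaci et al. (2024), and the set theory that we need.

### 2.1 Approximation Spaces

Argument types and predicate types are given by $\rho::=\iota\mid\pi$ and $\pi::=o\mid\rho\to\pi$. The *order* of $\iota$ is $0$, that of $o$ is $1$, and that of $\rho\to\pi$ is the maximum of $\mathrm{order}(\rho)+1$ and $\mathrm{order}(\pi)$.

A truth value is a subset of $\{\mathbf t,\mathbf f\}$. We write $\mathbf u$ for $\emptyset$ and identify $\mathbf t$ and $\mathbf f$ with singletons. The precision order $\le_p$ is inclusion. A conjunction contains $\mathbf t$ if all conjuncts do, and contains $\mathbf f$ if some conjunct does. Disjunction is dual, and negation exchanges $\mathbf t$ and $\mathbf f$. These connectives are $\le_p$-monotone and restrict to Kleene's. The letter $v$ ranges over $\{\mathbf t,\mathbf f\}$.

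The three-valued hierarchy $A$ has $A_\iota=\mathbb N$, ordered discretely, and $A_o=\{\mathbf u,\mathbf t,\mathbf f\}$. The space $A_{\rho\to\pi}$ consists of all monotone functions from $A_\rho$ to $A_\pi$, ordered pointwise. The four-valued hierarchy $\overline A$ is defined likewise from all four truth values. These are the hierarchies obtained in the categories **LUcons** and **BiLat**, respectively. We view an element of predicate type as a monotone function from argument tuples $\vec y$ to truth values.

Two individuals *clash* if they differ. Two predicates of $A$ clash if they take the values $\mathbf t$ and $\mathbf f$ at the same tuple. Two tuples clash if they clash in some component. Tuples of $A$ have a common upper bound precisely when they do not clash. Hence, in $A$,

$$x(\vec y)=\mathbf t\ \text{ and }\ x(\vec y\,')=\mathbf f\quad\Longrightarrow\quad \vec y\text{ and }\vec y\,'\text{ clash.}\tag{1}$$

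Let $E$ be the classical hierarchy of all functions over $\mathbb N$ and $\{\mathbf t,\mathbf f\}$. Individuals, $\mathbf t$ and $\mathbf f$ are *exact*, and a function of $A$ is exact if it maps exact elements to exact elements. By Pollaci et al. (2024, Propositions 4 and 5), the exact elements of $A_\rho$ are upward closed and admit a surjection $\mathfrak p$ onto $E_\rho$. This projection commutes with application and identifies comparable elements.

### 2.2 Programs and Well-Founded Models

Terms are built by application from variables, predicate constants, $0$ and a successor symbol. A rule has the form $p\,\vec R\leftarrow L_1,\dots,L_m$, where $\vec R$ are distinct variables. Each $L_i$ is a term of type $o$, the negation of one, or an equality between individuals. The variables outside $\vec R$ are *local*.

A *program* is a finite set of rules together with a *database*. The latter is a possibly infinite set of ground facts for finitely many first-order predicates that have no other rules. A program without a database is *finite*. A program may also mention a *parameter* $h$, that is, a predicate whose value is fixed externally. We write $C[a]$ for the program $C$ with the value $a$ for $h$.

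An *atom* is a pair $(p,\vec y)$, and atoms with the same predicate are ordered by precision. An interpretation $I$ amounts to a pair $(I^{\mathbf t},I^{\mathbf f})$ of upward closed sets of atoms, which are disjoint in the case of $A$. The value $\Psi(I)(p)(\vec y)$ of the approximator is the disjunction of the bodies of the rules for $p$, taken over all assignments to local variables. The operator $\Psi$ is monotone. We distinguish three languages:

- in $\mathcal{HOL}_{\rm ex}$, local predicate variables range over exact elements (Pollaci et al. 2024);
- in $\mathcal{HOL}_{\rm ap}$, they range over all of $A$ (the convention of Charalambidis et al. 2018);
- in $\mathcal{HOL}_0$, all local variables have type $\iota$.

Programs of $\mathcal{HOL}_0$ are called *plain*. They also have an approximator $\overline\Psi$ over $\overline A$.

Starting from $T_0=F_0=\emptyset$ and taking unions at limits, put

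$$T_{\alpha+1}=\mathrm{lfp}\big(X\mapsto\Psi(X,F_\alpha)^{\mathbf t}\big),\qquad F_{\alpha+1}=\mathrm{gfp}\big(Y\mapsto\Psi(T_\alpha,Y)^{\mathbf f}\big).\tag{2}$$

This is stable revision, written in terms of false atoms instead of possibly true ones. Over $A$, the set $X$ ranges over the upward closed sets disjoint from $F_\alpha$, and $Y$ over those disjoint from $T_\alpha$. For monotone $\Psi$, both maps are operators on these lattices and the sequence is increasing (Charalambidis et al. 2018). Its limit is the *well-founded model* $W$. A *stable model* is a fixpoint of $\Psi$ that (2) leaves unchanged, and $W$ is one. Over $\overline A$ there are no disjointness conditions, and the limit $\overline W$ is the least fixpoint of the monotone revision (2).

Outside recursive loops, we use arbitrary formulas as rule bodies. Each subformula receives an auxiliary predicate on its free variables, with $\forall$ read as $\neg\exists\neg$. In every fixpoint of $\Psi$, this predicate has the Kleene value of the subformula. In $\mathcal{HOL}_0$ and $\mathcal{HOL}_{\rm ex}$, a predicate defined without recursion from exact predicates is exact. The constant $u$ is always defined by $u\leftarrow{\sim}u$, and has value $\mathbf u$.

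### 2.3 Countable Models

By a *countable model* we mean a countable transitive model $N$ of ZFC without Power Set, together with the axiom that $V_{\omega+\omega}$ exists. This theory suffices for the definitions and proofs in this paper that concern only $A$, $\overline A$ and $E$. A superscript $N$ marks an object as computed in $N$. Thus $A^N$ is a countable hierarchy of monotone functions over the true base sets, and it satisfies (1).

The set $H(\beth_\omega^+)$ satisfies the theory and computes our objects correctly. Given finitely many of its elements, take the transitive collapse $N$ of a countable elementary submodel containing them. Their images satisfy the same statements in $N$, and we say that $N$ *reflects* them. Databases, and elements of $A$ of order at most one, are their own images.

## 3 Moving Inductions between Hierarchies

In this section, we describe the well-founded model by certificates that can be mapped from one hierarchy to another. They are a variant of the well-founded inductions of Denecker and Vennekens (2007).

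**Definition 1.** An *induction* is a well-ordered sequence $(J_\alpha)$ of interpretations such that, for all $\alpha$,
$$J_\alpha^{\mathbf t}\subseteq\bigcup_{\beta<\alpha}\Psi(J_\beta)^{\mathbf t}\qquad\text{and}\qquad J_\alpha^{\mathbf f}\subseteq\Psi(J_\alpha)^{\mathbf f}.$$

**Lemma 1.** *In both hierarchies, the well-founded model is the $\le_p$-greatest interpretation that occurs in an induction.*

*Proof.* Write $(T,F)$ for the well-founded model. Let $J$ be a member of an induction whose earlier members lie below $(T,F)$. Since $(T,F)$ is a fixpoint, $J^{\mathbf t}\subseteq T$.

Over $A$, we next check that $J^{\mathbf f}\cap T=\emptyset$. The set $T$ is the limit of the sets $X_\xi=\bigcup_{\eta<\xi}\Psi(X_\eta,F)^{\mathbf t}$. If $X_\eta\cap J^{\mathbf f}=\emptyset$, then $K=(X_\eta\cup J^{\mathbf t},F\cup J^{\mathbf f})$ is a three-valued interpretation. So $\Psi(X_\eta,F)^{\mathbf t}\subseteq\Psi(K)^{\mathbf t}$ is disjoint from $J^{\mathbf f}\subseteq\Psi(K)^{\mathbf f}$. The claim follows by induction on $\xi$.

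In either hierarchy we now have $J^{\mathbf f}\subseteq\Psi(T,J^{\mathbf f})^{\mathbf f}$. Hence $J^{\mathbf f}$ is contained in the greatest fixpoint $F$.

It remains to find an induction containing $(T,F)$. By (2) and monotonicity, $F_\alpha\subseteq\Psi(T_\alpha,F_\alpha)^{\mathbf f}$ for all $\alpha$. Let $X^\alpha_\xi$ be the stages of the least fixpoint $T_{\alpha+1}$. The pairs $(T_\alpha\cup X^\alpha_\xi,F_\alpha)$, ordered lexicographically by $(\alpha,\xi)$, form an induction that reaches $(T,F)$. ∎

We record a form of the splitting theorem of Vennekens et al. (2006).

**Lemma 2.** *Let the program $P$ define $h$, and let $C$ be a program with parameter $h$ that shares no other predicate with $P$. Then $W_{C\cup P}$ consists of $W_P$ and $W_{C[a]}$, where $a=W_P(h)$. Moreover, $a\le_p b$ implies $W_{C[a]}\le_p W_{C[b]}$.*

*Proof.* An induction for $C\cup P$ restricts to one for $P$, so its values at $h$ lie below $a$. It therefore also restricts to an induction for $C[a]$. Conversely, take an induction for $P$ ending in $W_P$, with the predicates of $C$ undefined. Continue it with the pairs $(W_P,K_\alpha)$, where $(K_\alpha)$ is any induction for $C[a]$. The result is an induction for $C\cup P$. Finally, if $a\le_p b$, then every induction for $C[a]$ is one for $C[b]$. All claims follow from Lemma 1. ∎

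To move an object to another hierarchy, we keep just the information that it gives on the arguments being moved.

**Definition 2.** Let the *source* be $A$, $\overline A$ or some $A^N$, and let the *target* be $A$ or $\overline A$. Let $S$ be a set of source elements that contains all individuals and is closed under application. The *image* $s^*$ of $s\in S$ is defined by induction on types. For individuals, $s^*=s$. For predicates,
$$v\in s^*(\vec a)\iff v\in s(\vec s)\text{ for some tuple }\vec s\text{ from }S\text{ with }\vec s^{\,*}\le_p\vec a .$$
If the target is $A$, images are *defined* when this never produces the value $\{\mathbf t,\mathbf f\}$.

For every target predicate $x$, the definition gives

$$s^*\le_p x\iff s(\vec s)\le_p x(\vec s^{\,*})\text{ for all }\vec s\text{ from }S.\tag{3}$$

In particular, $s\mapsto s^*$ is monotone, is the identity at type $o$, and satisfies

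$$(s\,s_1)^*\le_p s^*(s_1^*).\tag{4}$$

**Lemma 3.** *Assume that images are defined. Consider a plain program or, if $S=A^N$ and the target is $A$, a program of $\mathcal{HOL}_{\rm ap}$. Let $(J_\alpha)$ be an induction over the source with all components in $S$. Then every $J_\alpha^*$ lies below the well-founded model over the target. This remains true if a parameter has the value $a\in S$ in the source and a value $b\ge_p a^*$ in the target.*

*Proof.* Evaluate a term under $J_\alpha$ and an assignment into $S$. By (4) and induction on the term, the image of its value lies below its value under $J_\alpha^*$ and the image of the assignment. The connectives are monotone, so the same holds for rule bodies. We claim that
$$\Psi(J_\alpha)(p)(\vec s)\le_p\Psi(J_\alpha^*)(p)(\vec s^{\,*})\quad\text{for all }\vec s\text{ from }S,\tag{5}$$
where each $\Psi$ is taken in its own hierarchy.

For plain programs, both sides are disjunctions over the same assignments of individuals, so (5) holds. In $\mathcal{HOL}_{\rm ap}$, a true instance of a body in the source has a true image. If all source instances are false, then so are those in which every local predicate variable is constantly $\mathbf u$. Their images are false, and every target instance lies above one of these images. This proves (5).

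An atom of $(J_\alpha^*)^v$ lies above some $(p,\vec s^{\,*})$ with $(p,\vec s)\in J_\alpha^v$. By (5), both conditions of Definition 1 therefore pass from $(J_\alpha)$ to $(J_\alpha^*)$. Now apply Lemma 1. ∎

Two cases receive their own notation. We write $e(x)$ for the image when $S=A$ and the target is $\overline A$. We write $x^\natural$ when $S=A^N$ and the target is $A$.

**Lemma 4.** *In both cases images are defined, and $x^*(\vec y^{\,*})=x(\vec y)$. In particular, $e$ is injective.*

*Proof.* We use induction on types. If $x(\vec y)=\mathbf t$ and $x(\vec y\,')=\mathbf f$ in $A^N$, the two tuples clash by (1). Their images then clash by the induction hypothesis, and have no upper bound in $A$. So $x^\natural$ is defined.

In both cases, the induction hypothesis shows that $(\vec y\,')^*\le_p\vec y^{\,*}$ implies $\vec y\,'\le_p\vec y$. The equation follows from the monotonicity of $x$. ∎

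## 4 Agreement of the Two Hierarchies

In this section, we show that the choice between **LUcons** and **BiLat** does not affect the well-founded semantics of plain programs. Section 5 relies on this fact, because over $\overline A$ the greatest fixpoint in (2) can be computed downward from the set of all atoms.

**Theorem 1.** *For every plain program, every predicate $p$ and every tuple $\vec x$ from $A$, we have $\overline W(p)(e\vec x)=W(p)(\vec x)$.*

We first isolate the well-behaved part of $\overline A$. Let $-$ fix individuals, $\mathbf t$ and $\mathbf f$, and exchange the other two truth values. Extend it to functions by $(-x)(y)=-(x(-y))$. This is an order-reversing involution that commutes with application and with the connectives.

Call $x$ *coherent* if $x\le_p -x$. Coherent elements are closed downward and under application. The coherent truth values are $\mathbf u$, $\mathbf t$ and $\mathbf f$.

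**Lemma 5.** *The components of $\overline W$ and all elements $e(x)$ are coherent.*

*Proof.* We have $\overline\Psi(-I)=-\overline\Psi(I)$. For an upward closed set $Z$ of atoms, let $cZ=\{(p,\vec y)\mid(p,-\vec y)\notin Z\}$. Then $c$ is an order-reversing involution and $-(T,F)=(cF,cT)$. Thus $c$ conjugates $Y\mapsto\overline\Psi(T,Y)^{\mathbf f}$ to $X\mapsto\overline\Psi(X,cT)^{\mathbf t}$, and it sends the greatest fixpoint of the former to the least fixpoint of the latter. It follows that $-$ commutes with the revision (2). Hence $-\overline W$ is a fixpoint of the revision, and $\overline W\le_p-\overline W$.

For $e(x)$ we use induction on types. If $e(x)$ is not coherent, there is a tuple $\vec b$ with $\mathbf t\in e(x)(\vec b)$ and $\mathbf f\in e(x)(-\vec b)$. So there are $\vec y,\vec y\,'$ with $x(\vec y)=\mathbf t$, $x(\vec y\,')=\mathbf f$ and $e\vec y\le_p\vec b\le_p-e\vec y\,'$. Their individual components agree. By (1), some values $y_i(\vec z)$ and $y_i'(\vec z)$ are opposite. But $e\vec z$ is coherent, so
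$$y_i(\vec z)=e(y_i)(e\vec z)\le_p(-e(y_i'))(-e\vec z)=-y_i'(\vec z)=y_i'(\vec z),$$
a contradiction. ∎

The obstacle in Theorem 1 is that images from $\overline A$ to $A$ need not be defined. We restrict attention to the objects generated by one induction and take images twice, using the first pass to certify the second. The restriction resembles the extraction of types from a computation by Kobayashi and Ong (2009).

*Proof of Theorem 1.* Lemma 3 gives $e(W)\le_p\overline W$. Hence $W(p)(\vec x)\le_p\overline W(p)(e\vec x)$.

For the converse, fix an induction $(J_\alpha)$ over $\overline A$ that contains $\overline W$. Let $S$ be the closure under application of all $e(x)$ and all $J_\alpha(p)$. Let $s^*$ denote the image of $s\in S$ with target $\overline A$.

*Step 1: $e(x)^*=e(x)$.* We use induction on types. By definition, $v\in e(x)^*(\vec b)$ if and only if there are $\vec s$ and $\vec y$ with $v\in x(\vec y)$, $e\vec y\le_p\vec s$ and $\vec s^{\,*}\le_p\vec b$. In that case $e\vec y=(e\vec y)^*\le_p\vec s^{\,*}\le_p\vec b$, so $v\in e(x)(\vec b)$. For the other inclusion, take $\vec s=e\vec y$.

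*Step 2: every $s^*$ is coherent.* For $s=e(x)$, this follows from Step 1 and Lemma 5. For $s=J_\alpha(p)$, Lemma 3 gives $s^*\le_p\overline W(p)$, and Lemma 5 applies again. By (4), the property is preserved under application.

*Step 3: the images $s^\circ$ with target $A$ are defined, and $e(s^\circ)=s^*$.* We use induction on types. Suppose that $\mathbf t\in s(\vec s_1)$ and $\mathbf f\in s(\vec s_2)$, and that $\vec s_1^{\,\circ}$ and $\vec s_2^{\,\circ}$ lie below a tuple $\vec a$ of $A$. Then $\vec s_1^{\,*}$ and $\vec s_2^{\,*}$ lie below $e\vec a$, so $s^*(e\vec a)=\{\mathbf t,\mathbf f\}$. This is impossible, since $s^*$ and $e\vec a$ are coherent. Hence $s^\circ$ is defined. Moreover, $v\in e(s^\circ)(\vec b)$ if and only if $v\in s(\vec s)$ for some $\vec s$ with $e(\vec s^{\,\circ})\le_p\vec b$. By the induction hypothesis, this says that $v\in s^*(\vec b)$.

Steps 1 and 3 and the injectivity of $e$ give $e(x)^\circ=x$. Lemma 3, now with target $A$, gives $\overline W^{\,\circ}\le_p W$. By (3), we conclude that $\overline W(p)(e\vec x)\le_p W(p)(\vec x)$. ∎

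## 5 A Löwenheim–Skolem Theorem

In this section, we prove that whatever a plain program does in a countable model, it also does in the full hierarchy, on arguments that a database can describe. Fix a countable model $N$ containing the database of the program.

For $x$ in $A$ and $y$ in $\overline A^N$, define $x\preceq y$ by induction on types. For individuals it means $x=y$. For predicates it means that $x(\vec a)\le_p y(\vec b)$ whenever $\vec a\preceq\vec b$. Application preserves $\preceq$ and the connectives are monotone. So, for plain programs,

$$I\preceq K\quad\Longrightarrow\quad\Psi(I)\preceq\overline\Psi^N(K).\tag{6}$$

**Lemma 6.** *For plain programs, $W\preceq\overline W^N$.*

*Proof.* Write $\overline W^N=(T,F)$. In $N$, define $Y_\beta=\bigcap_{\gamma<\beta}\overline\Psi^N(T,Y_\gamma)^{\mathbf f}$, where $Y_0$ is the set of all atoms. This sequence reaches $F$. It is well-ordered, because $N$ is transitive.

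Let $J$ be a member of an induction over $A$, and assume that all earlier members are $\preceq(T,F)$. By (6) and Definition 1, if $\vec a\preceq\vec b$ and $(p,\vec a)\in J^{\mathbf t}$, then $(p,\vec b)\in T$.

We show $J\preceq(T,Y_\beta)$ by induction on $\beta$. Only false atoms remain to be checked. Let $\vec a\preceq\vec b$ and $(p,\vec a)\in J^{\mathbf f}\subseteq\Psi(J)^{\mathbf f}$. For each $\gamma<\beta$, the induction hypothesis and (6) give $(p,\vec b)\in\overline\Psi^N(T,Y_\gamma)^{\mathbf f}$. Hence $(p,\vec b)\in Y_\beta$.

Thus $J\preceq(T,F)$ for every member $J$ of every induction, and Lemma 1 applies. ∎

**Theorem 2.** *Let $\vec x$ be a tuple from $A^N$. For programs of $\mathcal{HOL}_{\rm ap}$, we have $W^N(p)(\vec x)\le_p W(p)(\vec x^{\,\natural})$. For plain programs, equality holds.*

*Proof.* By Lemma 1 in $N$, the model $W^N$ occurs in an induction over $A^N$. The inequality then follows from Lemma 3 and (3).

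For plain programs, we show by induction on types that $x^\natural\preceq e^N(x)$. Let $\vec a\preceq\vec b$ and $v\in x^\natural(\vec a)$. Choose $\vec y$ with $v\in x(\vec y)$ and $\vec y^{\,\natural}\le_p\vec a$. For each predicate component $i$ and each $\vec z$ from $A^N$,
$$y_i(\vec z)\le_p a_i(\vec z^{\,\natural})\le_p b_i(e^N\vec z),$$
by (3) and the induction hypothesis. By (3) in $N$, this gives $e^N\vec y\le_p\vec b$. Hence $v\in e^N(x)(\vec b)$, as required.

Lemma 6, followed by Theorem 1 in $N$, now yields
$$W(p)(\vec x^{\,\natural})\le_p\overline W^N(p)(e^N\vec x)=W^N(p)(\vec x).\qquad∎$$

## 6 Full Abstraction

In this section, we compare denotations with observable behaviour.

**Definition 3.** A *library* of type $\pi$ is a finite program $P$ with a distinguished predicate $h\colon\pi$. Its *denotation* is $[\![P]\!]=W_P(h)$. A *context* is a program $C$ with parameter $h$ and a distinguished predicate $g\colon o$. The other predicates of a library are assumed not to occur in $C$.

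For a given class of contexts, we write $P\lesssim Q$ if $W_{C\cup P}(g)\le_p W_{C\cup Q}(g)$ for all $C$ in the class. A language is *fully abstract* at $\pi$ if $P\lesssim Q$ is equivalent to $[\![P]\!]\le_p[\![Q]\!]$ for all its libraries of type $\pi$. Libraries and contexts always belong to the same language.

**Theorem 3.**

1. *$\mathcal{HOL}_{\rm ex}$ is fully abstract at every type, both for finite contexts and for all contexts.*
2. *$\mathcal{HOL}_0$ is fully abstract at every type for the class of all contexts. For finite contexts, it is not fully abstract at $(\iota\to o)\to o$.*
3. *$\mathcal{HOL}_{\rm ap}$ is fully abstract at every type of order at most three for the class of all contexts. It is not fully abstract at $(((\iota\to o)\to o)\to o)\to o$, for either class.*

*Each failure is witnessed by two libraries with different denotations that no context of the class distinguishes.*

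By Lemma 2, $[\![P]\!]\le_p[\![Q]\!]$ always implies $P\lesssim Q$. We first construct separating contexts, and then treat the three languages in turn.

### 6.1 Separating Contexts

Let $B$ be $A$ or some $A^N$. If $B=A$, put $x^\natural=x$, which is the image of $x$ with target $A$.

A *naming* of $B$ assigns to each type $\rho$ a type $\rho^c$ and a partial surjection from $E_{\rho^c}$ onto $B_\rho$. At type $\iota$ it is the identity. An exact element names whatever its projection names. The relation $\mathit{tab}^v_\pi(c,\vec d)$ holds if $c$ and $\vec d$ name elements $x$ and $\vec y$ with $x(\vec y)=v$.

Suppose that these relations are available as exact predicates. We turn names into approximate objects by an infinitary version of Plotkin's (1977) definition of step functions. Write $[L]^{\mathbf t}$ for $L$ and $[L]^{\mathbf f}$ for $\neg L$. At type $\iota$, read $\mathit{dec}\,U\,D$ as $D$, and $\mathit{ge}\,U\,D\,R$ as $D\approx R$. On tuples, $\mathit{dec}$ acts componentwise and $\mathit{ge}$ is a conjunction. For a variable $U$ of type $o$, define by induction on $\pi$:

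$$\begin{aligned}
\mathit{ge}_\pi\,U\,C\,R&\leftarrow\textstyle\bigwedge_v\forall\vec D\,\big(\neg\,\mathit{tab}^v_\pi\,C\,\vec D\ \vee\ [R\,(\mathit{dec}\,U\,\vec D)]^v\big),\\
\mathit{dec}_\pi\,U\,C\,\vec R&\leftarrow(\varphi^{\mathbf t}\wedge\neg\varphi^{\mathbf f})\vee(\varphi^{\mathbf t}\wedge U)\vee(\neg\varphi^{\mathbf f}\wedge U),
\end{aligned}$$

where $\varphi^v$ is $\exists\vec D\,(\mathit{tab}^v_\pi\,C\,\vec D\wedge\mathit{ge}\,U\,\vec D\,\vec R)$. These definitions are not recursive. Their quantifiers range over exact elements of the types $\rho^c$.

**Lemma 7.** *If $c$ names $x$, then $\mathit{dec}\,\mathbf u\,c=x^\natural$.*

*Proof.* We prove simultaneously, by induction on types, two further claims:

- $\mathit{ge}\,\mathbf u\,c\,r$ is true if and only if $x^\natural\le_p r$;
- if it is true and $c'$ names an element clashing with $x$, then $\mathit{ge}\,\mathbf u\,c'\,r$ is false.

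At type $\iota$, all claims are clear. At a predicate type, the induction hypothesis shows that $\mathit{ge}\,\mathbf u\,c\,r$ is the conjunction of the values $[r(\vec y^{\,\natural})]^v$ over all $\vec y$ and $v$ with $x(\vec y)=v$. Together with (3), this gives both further claims.

By the induction hypothesis, $\varphi^v$ is true at $\vec r$ precisely when $x^\natural(\vec r)=v$. By (1) and the second claim, if one of $\varphi^{\mathbf t},\varphi^{\mathbf f}$ is true, then the other is false. The body of $\mathit{dec}$ is the median of $\varphi^{\mathbf t}$, $\neg\varphi^{\mathbf f}$ and $\mathbf u$ in the truth order. It is therefore $v$ if $\varphi^v$ is true, and $\mathbf u$ if neither is true. ∎

Now let $a,b\in A_\pi$, and suppose that $a(\vec x^{\,\natural})=v\ne b(\vec x^{\,\natural})$ for some $\vec x$ from $B$. Let $\mathit{sel}$ be an exact predicate that holds precisely for the names of the tuples $\vec y$ with $b(\vec y^{\,\natural})\neq v$. Consider the rule

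$$g\leftarrow\mathit{sel}\,\vec D,\ [h\,(\mathit{dec}\,u\,\vec D)]^v.\tag{7}$$

By Lemma 7, $g$ is true when $h$ has the value $a$, and is not true when $h$ has the value $b$.

**Lemma 8.** *If $a(\vec x^{\,\natural})\not\le_p b(\vec x^{\,\natural})$ for some $\vec x$ from some $A^N$, there is a plain context $C$ such that $g$ is true in $C[a]$ and not in $C[b]$.*

*Proof.* Since $A^N$ is countable, we can take $\rho^c=\iota$ for all $\rho$. Only finitely many types are needed. Put $\mathit{tab}$ and $\mathit{sel}$ in the database and use (7). ∎

### 6.2 Exact Quantification

With exact quantifiers, a finite context can name all of $A$ and can describe the denotation of a library.

*Proof of Theorem 3(1).* The projection $\mathfrak p$ is surjective and commutes with application. Hence a formula of classical higher-order logic, read as a non-recursive definition of $\mathcal{HOL}_{\rm ex}$, defines an exact predicate that projects to its classical meaning. By (7), it suffices to name $B=A$ so that $\mathit{tab}$ and $\mathit{sel}$ are classically definable, where $b=[\![Q]\!]$.

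For $\pi=\rho_1\to\dots\to\rho_n\to o$, let $\pi^c=\rho_1^c\to\dots\to\rho_n^c\to\iota\to o$. Say that $c$ names $x$ if, whenever $\vec d$ names $\vec y$,
$$c(\vec d,0)\iff x(\vec y)=\mathbf t\qquad\text{and}\qquad c(\vec d,1)\iff x(\vec y)=\mathbf f.$$
By induction on types, every element has a name and every name names a single element. A relation $c$ is a name precisely when, on tuples of names, $c(\cdot,0)$ and $c(\cdot,1)$ are disjoint and upward closed for the precision order of the named tuples. So, again by induction on types, being a name, the precision order, $\mathit{tab}$, application and exactness are all classically definable on names.

An interpretation of $Q$ is given by a finite tuple of names, and the graph of $\Psi_Q$ is therefore definable as well. Repetitions can be deleted from an induction. Thus, by Lemma 1, $b(\vec y)=v$ if and only if some well-ordered set of interpretations is an induction with a member $J$ such that $J(h)(\vec y)=v$. Such a well-ordering is a relation between tuples of names. Hence this condition, and with it $\mathit{sel}$, is expressed by a formula of higher-order logic. ∎

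### 6.3 Plain Programs

We begin with the complexity of equivalence, which explains why databases are needed.

**Proposition 1.** *Equality of the denotations of two plain libraries is $\Pi^1_2$-complete. Hardness holds at type $(\iota\to o)\to o$, for libraries whose predicates have order at most two.*

*Proof.* If $[\![P]\!]\ne[\![Q]\!]$, this also holds in a reflecting countable model. Conversely, if it holds in some countable model, then it is true by Theorem 2. The existence of a real coding a well-founded model of a given recursive theory is a $\Sigma^1_2$ statement. This proves the upper bound.

Let $Z\subseteq\mathbb N$ be $\Pi^1_2$. By the usual normal form, there is an arithmetical formula $\theta(m,R,X,Y)$ with the following property: $m\notin Z$ if and only if, for some $R\subseteq\mathbb N$, the graph with the edges $X\to Y$ given by $\theta$ has no infinite path. Positive first-order rules define addition and multiplication as two-valued predicates. So we can define a predicate $\mathit{edge}_m$ that agrees with $\theta$ on two-valued $R$. Let $P_m$ also contain

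$$\begin{aligned}
\mathit{tot}\,R&\leftarrow\forall X\,(R\,X\vee\neg R\,X), &
h\,R&\leftarrow(\mathit{tot}\,R\wedge\forall X\,w\,R\,X)\vee u,\\
w\,R\,X&\leftarrow{\sim}\,l\,R\,X, &
l\,R\,X&\leftarrow\mathit{edge}_m\,R\,X\,Y,\ {\sim}\,w\,R\,Y.
\end{aligned}$$

Let $R$ be two-valued. If no infinite path starts at $X$, then $w\,R\,X$ is true, by well-founded induction on the graph. Conversely, if $w\,R\,X$ is true in a member of an induction, then $l\,R\,X$ is false in an earlier member. In that member, $w\,R\,Y$ is true for every successor $Y$ of $X$. Hence no infinite path starts at $X$.

It follows that $m\in Z$ if and only if $P_m$ has the same denotation as the library $h\,R\leftarrow u$. ∎

*Proof of Theorem 3(2).* Suppose that $[\![P]\!]\not\le_p[\![Q]\!]$. In a reflecting countable model, this is witnessed by a tuple $\vec x$. By Theorem 2, $\vec x^{\,\natural}$ witnesses it in $A$. Lemma 8 provides a separating context.

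For a finite plain program, Theorem 2 shows that $g$ has its true value in every countable model. So the statement that $g$ has a given value holds if and only if it holds in some countable model, and also if and only if it holds in all of them. It is therefore $\Delta^1_2$, uniformly in the program. Indistinguishability by finite contexts adds only a number quantifier, so it is $\Delta^1_2$ too. By Proposition 1, it differs from equality of denotations at $(\iota\to o)\to o$. ∎

### 6.4 Approximate Quantification

For $\mathcal{HOL}_{\rm ap}$, we can say precisely which part of a denotation is observable.

**Proposition 2.** *Let $P$ and $Q$ be libraries of $\mathcal{HOL}_{\rm ap}$ with denotations $a$ and $b$. For the class of all contexts, $P\lesssim Q$ if and only if $a(\vec x^{\,\natural})\le_p b(\vec x^{\,\natural})$ for all countable models $N$ and all $\vec x$ from $A^N$.*

*Proof.* Necessity follows from Lemma 8. For sufficiency, let $C$ be a context and let $N$ reflect its database. Write $a^N$ for the denotation of $P$ in $N$. By Theorem 2,
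$$a^N(\vec x)\le_p a(\vec x^{\,\natural})\le_p b(\vec x^{\,\natural})$$
for all $\vec x$, so $(a^N)^\natural\le_p b$ by (3). Reflection and Lemmas 2 and 3 give
$$W_{C\cup P}(g)=W^N_{C[a^N]}(g)\le_p W_{C[b]}(g)=W_{C\cup Q}(g).\qquad∎$$

*Proof of Theorem 3(3).* Let $P\lesssim Q$ at a type of order at most three, with denotations $a$ and $b$, and let $a(\vec y)=v$. Let $N$ reflect $\vec y$, with image $\vec x$. Components of order at most one are fixed by the collapse and by $\natural$. A component $x_i$ of order two is the restriction of $y_i$ to the arguments in $N$, so $x_i^\natural\le_p y_i$. Hence
$$v=a^N(\vec x)\le_p a(\vec x^{\,\natural})\le_p b(\vec x^{\,\natural})\le_p b(\vec y),$$
by Theorem 2 and Proposition 2. Thus $a\le_p b$.

For order four, take $\mathit{tot}$ as above and define
$$\mathit{row}\,R\,S\leftarrow\big(\mathit{tot}\,S\wedge\exists Y\,\forall X\,(S\,X\leftrightarrow R\,Y\,X)\big)\vee u.$$
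Both predicates take only the values $\mathbf t$ and $\mathbf u$, and $\mathit{row}\,R\le_p\mathit{tot}$ for every $R$. Consider the libraries
$$P\colon\ \ h\,\Phi\leftarrow\Phi\,\mathit{tot}\vee u,\qquad\qquad Q\colon\ \ h\,\Phi\leftarrow\exists R\,\Phi\,(\mathit{row}\,R)\vee u.$$
Their denotations take only the values $\mathbf t$ and $\mathbf u$, and $[\![Q]\!]\le_p[\![P]\!]$. In particular, $Q\lesssim P$.

Let $\Phi_0(G)$ be $\mathbf t$ if $\mathit{tot}\le_p G$, and $\mathbf u$ otherwise. Each $\mathit{row}\,R$ is true of only countably many predicates, while $\mathit{tot}$ is true of uncountably many. Therefore $[\![P]\!](\Phi_0)=\mathbf t$ and $[\![Q]\!](\Phi_0)=\mathbf u$.

It remains to show $P\lesssim Q$. Let $x$ belong to some $A^N$, and suppose that $x^\natural(\mathit{tot})=\mathbf t$. Then $x(y)=\mathbf t$ for some $y$ with $y^\natural\le_p\mathit{tot}$. Choose $R$ whose rows enumerate the two-valued members of $A^N_{\iota\to o}$. Then $\mathit{row}\,R$ and $\mathit{tot}$ agree at $z^\natural=z$ for every $z\in A^N_{\iota\to o}$. By (3), $y^\natural\le_p\mathit{row}\,R$, so $[\![Q]\!](x^\natural)=\mathbf t$. Proposition 2 now gives $P\lesssim Q$. ∎

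The argument $\Phi_0$ that separates the two denotations tests whether a property holds of all exact predicates. This is the test that exact quantification adds to the language.

## 7 Exactness and Stable Models

In this section, we give an observational meaning to exactness, and then turn to exact stable models.

### 7.1 Exactness Is Observable

Exactness refers to all exact arguments, most of which no program can define. In PCF, the corresponding operational and denotational notions of totality differ (Plotkin 1999). Here they coincide.

**Theorem 4.** *Let $P$ be a library of $\mathcal{HOL}_0$ or $\mathcal{HOL}_{\rm ex}$. Then $[\![P]\!]$ is exact if and only if $W_{C\cup P}(g)\neq\mathbf u$ for every non-recursive context $C$ of the same language, databases being allowed.*

*Proof.* Non-recursive definitions preserve exactness, which gives one direction. For the converse in $\mathcal{HOL}_{\rm ex}$, use the context $g\leftarrow\forall\vec R\,(h\,\vec R\vee\neg h\,\vec R)$.

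Now let $P$ be plain, with $a=[\![P]\!]$ not exact. For $\xi$ in $E$, let $\xi_0$ be its least exact representative. It takes the value $\xi(\mathfrak p\vec y)$ at exact tuples $\vec y$, and $\mathbf u$ elsewhere. By monotonicity, $a(\vec\xi_0)=\mathbf u$ for some tuple $\vec\xi$. Pass to a reflecting countable model $N$, so that $a^N(\vec\xi_0)=\mathbf u$ for some $\vec\xi$ from $E^N$.

For each $\xi$ in $E^N$ we construct $\xi'$ in $A$, definable without recursion from a database, such that $\xi'\preceq e^N(\xi_0)$. Lemma 6 and Theorem 1 then give $a(\vec\xi\,')\le_p a^N(\vec\xi_0)=\mathbf u$. So the context $g\leftarrow h\,\vec\xi\,'$ completes the proof.

*Construction.* For individuals, let $\xi'=\xi$. Let $\xi$ be a predicate, and regard its individual arguments as fixed. A *position* is a pair $(i,\vec\zeta)$, where $i$ indexes a predicate argument of $\xi$ and $\vec\zeta$ is a tuple from $E^N$ to which that argument applies. A *pattern* is a partial map from positions to $\{\mathbf t,\mathbf f\}$. The total patterns in $N$ are precisely the tuples $\vec\eta$ of predicate arguments of $\xi$. A pattern in $N$ is *positive* if $\xi(\vec\eta)=\mathbf t$ for all its total extensions $\vec\eta$ in $N$.

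A tuple $\vec r$ from $A$ determines the pattern $\sigma(i,\vec\zeta)=r_i(\vec\zeta\,')$, which need not lie in $N$. Put $\xi'(\vec r)=\mathbf u$ if $\sigma$ is not total. If $\sigma$ is total, put $\xi'(\vec r)=\mathbf t$ when it extends a positive pattern, and $\xi'(\vec r)=\mathbf f$ otherwise.

*Definability.* Number the relevant elements and patterns of $N$. Store the values of the patterns and the positivity relation in a database. Let $\delta$ be the conjunction of $R_i\,\vec\zeta\,'\vee\neg R_i\,\vec\zeta\,'$ over all positions. Let $\varphi$ be the disjunction, over positive patterns $\tau$, of the conjunction of the literals $[R_i\,\vec\zeta\,']^{\tau(i,\vec\zeta)}$. Both use only individual quantifiers over the database, and $(\delta\wedge\varphi)\vee\neg\delta$ has the value $\xi'(\vec R)$. By induction on types, a non-recursive plain predicate maps the number of $\xi$ to $\xi'$.

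*Relatedness.* Let $\vec r\preceq\vec b$, and assume that $\sigma$ is total, since otherwise there is nothing to prove. By the induction hypothesis, $\sigma(i,\vec\zeta)\le_p b_i(e^N\vec\zeta_0)$. Let $\tau\in N$ be the pattern that records $b_i(e^N\vec\zeta_0)$ wherever this is $\mathbf t$ or $\mathbf f$. At all other positions the value is $\{\mathbf t,\mathbf f\}$, and $\sigma$ extends $\tau$.

By (3) and the minimality of $\vec\zeta_0$, every total extension $\vec\eta\in N$ of $\tau$ satisfies $e^N\vec\eta_0\le_p\vec b$. Hence $\xi(\vec\eta)\le_p e^N(\xi_0)(\vec b)$, and it suffices to find such an extension with $\xi(\vec\eta)=\xi'(\vec r)$. If $\xi'(\vec r)=\mathbf f$, then $\tau$ is not positive, so one exists. If $\xi'(\vec r)=\mathbf t$, then $\sigma$ extends a positive pattern $\tau_1$, and any total extension of $\tau\cup\tau_1$ in $N$ will do. ∎

### 7.2 Exact Stable Models

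One might hope that differences at non-exact arguments disappear when only exact stable models are observed. The next result rules this out, even for finite contexts.

**Corollary 1.** *Let $a\ne b$ be the denotations of two libraries of the same type, both in $\mathcal{HOL}_0$ or both in $\mathcal{HOL}_{\rm ex}$. There is a finite context $C$ of that language such that the exact stable models of $C[a]$ and $C[b]$, restricted to first-order predicates, form different sets.*

*Proof.* Assume $a\not\le_p b$ and take the separating context of Section 6. Delete the rule for $u$, and replace $u$ by $g$ in (7). Replace the facts of each database predicate $r$ by the rules $r\,\vec X\leftarrow{\sim}r'\,\vec X$ and $r'\,\vec X\leftarrow{\sim}r\,\vec X$. The result $C$ is finite.

Let $I=(T,F)$ interpret each $r$ as in the old database, each $r'$ as its complement, the non-recursive predicates by their definitions, and $g$ as true. Then $I$ is exact.

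In $C[a]$, the body of (7) is true when $g$ is undefined, and hence also when $g$ is true. So $I$ is a fixpoint. Iterating $\Psi(\cdot,F)^{\mathbf t}$ derives the true atoms of the predicates $r$ and $r'$, then those of the non-recursive predicates, and finally $g$. Thus it reaches $T$. Any set $Y\subseteq\Psi(T,Y)^{\mathbf f}$ disjoint from $T$ lies in $F$. This is clear for the two-valued predicates $r$, $r'$ and $g$, and follows for the others in the order of their definitions. Hence $I$ is a stable model of $C[a]$.

A fixpoint for $C[b]$ with the same first-order part must equal $I$. In $C[b]$, however, the body of (7) is not true while $g$ is undefined. So $T\setminus\{g\}$ is closed under $\Psi(\cdot,F)^{\mathbf t}$, and $I$ is not stable. ∎

## 8 Conclusion

We determined when the well-founded semantics of higher-order AFT is fully abstract for logic programs over the natural numbers. Of the three languages, only the one with exact quantification is fully abstract for finite contexts. Any compositional semantics of its libraries that gives the same answers must therefore keep apart all distinct denotations, including different exact representatives of the same classical predicate.

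For plain programs, the size of the approximation spaces turned out to be harmless. The two hierarchies agree, and every inequivalence and every failure of exactness has a witness described by a first-order database. The complexity of equivalence stops growing at order two.

Several questions remain open. Our theorems concern the Boolean base type, and other base lattices will need their own decoding argument. Corollary 1 treats a library as a built-in predicate evaluated under the well-founded semantics, so it does not cover libraries that make stable choices themselves. Finally, the contexts of Section 6.2 can have higher order than the libraries that they separate, and we do not know the least order that suffices.
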